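# From the Perceptron to the Best Halfspace with Cutoff Extrapolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Cutoff averaging converts a conservative online learner into a batch learner by averaging the hypotheses that outlive a cutoff $k$. Its analysis requires a convex loss, and so does not cover the classifier that it produces from the classic Perceptron. We ask what this classifier converges to on noisy data. We show that it attains the zero-one risk of the *best halfspace*, for every bounded continuous distribution whose optimal weight vectors form a convex set. On analytic problems with a non-degenerate optimum, its excess risk after $m$ examples is $O(1/\log^2 m)$, and this rate is tight. It therefore beats both of its own extremes: the longest survivor has excess risk $\Theta(1/\log m)$, and simple averaging can be worse than a coin toss. We then show that extrapolating the cutoff averages to $k=\infty$ makes the excess risk *polynomially* small in $m$. The extrapolation uses one pass, one prediction per example, and $O(\log m)$ stored vectors.

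## 1 Introduction

When no halfspace fits the data, the Perceptron never settles. It keeps moving between good and bad hypotheses, and an online-to-batch conversion must extract one classifier from this sequence. The cheapest conversions use only the hypotheses and the number of rounds that each one survived. *Simple averaging* [8] weights each hypothesis by this number, and the *longest survivor*, or pocket, technique [9] keeps the record holder. Dekel's *cutoff averaging* [6] joins the two. It subtracts a cutoff $k$ from every weight, discards the hypotheses whose weight is no longer positive, and tunes $k$ by minimizing a risk bound.

The first experiment in [6] applies this technique to the classic Perceptron and measures zero-one error. Since that loss is not convex, the theory in [6] controls the average risk of the ensemble members, but not the risk of their average. Other results leave the same gap. The bound of Freund and Schapire [8] concerns the majority vote and is stated in terms of the Perceptron's mistakes. Bounds through convex surrogates cannot in general reach the risk of the best halfspace [2]. The pocket convergence theorem [9, 13], which is the closest earlier result, does reach the optimum, but it concerns a single hypothesis and a finite training set. Validation [5] can compete with the best hypothesis in the sequence, at the price of evaluating each hypothesis on many additional examples. See [3] for a recent conversion with data-dependent weights.

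We ask where the cutoff average goes as the cutoff grows. A hypothesis with risk $R(w)$ outlives the cutoff with probability $(1-R(w))^k$. The ensemble is therefore a sample from a Gibbs distribution for the *true zero-one risk*, in which the Perceptron supplies the prior and the cutoff is the inverse temperature. We use this observation to prove that cutoff averaging, with its original tuning rule, converges to the best halfspace, and we determine its rate.

The rate is logarithmic because no hypothesis survives more than $O(\log m)$ noisy rounds. This might seem to limit every conversion based on survival times. However, the cutoff averages lie close to a smooth curve parametrized by $1/k$, and the observed part of the curve determines its endpoint to polynomial accuracy. We call the resulting technique *cutoff extrapolation*. To our knowledge, it is the first conversion that weights hypotheses by survival times alone and approaches the best halfspace at a polynomial rate, without assuming symmetry or a linear Bayes classifier.

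Several ingredients are borrowed. The Perceptron on non-separable populations was studied as a stochastic process in [4]. Gibbs means were used for optimization by Pincus [14], and their bias for the zero-one loss was analyzed in [11]. Richardson extrapolation has been applied to step sizes and regularization parameters [7, 1]. Here the prior is the unknown stationary law of a discontinuous recursion, and we must prove that it is analytic in the direction of the weight vector.

Sec. 2 fixes the setting, Sec. 3 analyzes cutoff averaging, and Sec. 4 presents cutoff extrapolation. Sec. 5 gives one problem that separates all four conversions. The lemmas are proved in the appendix.

## 2 Preliminaries

We represent an example $(x,y)\in\mathbb R^d\times\{-1,+1\}$ by $z=yx$, where $d\ge2$. The examples $Z_1,Z_2,\dots$ are i.i.d. copies of $Z$, and the first $m$ form the training set. The Perceptron starts at $w_0=0$. Round $t$ is a *mistake* if $\langle w_{t-1},Z_t\rangle\le0$, in which case $w_t=w_{t-1}+Z_t$. Otherwise $w_t=w_{t-1}$. Define

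$$R(w)=\Pr(\langle w,Z\rangle\le0),\qquad R^*=\inf_w R(w),\qquad s(w)=1-R(w),\qquad q=1-R^* .$$

**Standing assumptions.** We assume that $|Z|\le1$, that every hyperplane through the origin has probability zero, and that $R^*>0$.

It follows that $R$ is continuous away from the origin and attains its minimum. Since $R(w)+R(-w)=1$ for $w\ne0$, we have $\frac12\le q<1$. The letters $c,C$ denote positive constants that may depend on the distribution and change from line to line. "With high probability" means with probability tending to one as $m\to\infty$.

A *run* is a maximal interval of times on which $w_t$ is constant. For an integer $k\ge0$, let $B_t^k$ indicate that $t\ge k$ and $w_{t-k}=\dots=w_t$. For a scalar or vector function $\varphi$, set

$$S_k[\varphi]=\sum_{t=0}^{m-1}B^k_t\,\varphi(w_t),\qquad W_k=S_k[1],\qquad \bar w_k=\frac{S_k[w]}{W_k}.$$

The vector $\bar w_k$ is the *cutoff average*. It gives weight $(T-k)_+$ to a run of length $T$. Simple averaging outputs $\bar w_0$. The longest survivor is the hypothesis of a longest run in $w_0,\dots,w_{m-1}$, and belongs to every non-empty ensemble. Conditioning on $w_{t-k}$ gives, for $\varphi\ge0$,

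$$\mathbb E\,S_k[\varphi]\le\sum_{t=0}^{m-1}\mathbb E\big[\varphi(w_t)s(w_t)^k\big].\tag{1}$$

Let $N_k$ count the times $t<m$ for which $B_t^k=1$ and round $t+1$ is a mistake. Fix $\delta\in(0,1)$. The rule of [6] selects a cutoff $\hat k$ that minimizes

$$U_k=\frac{N_k}{W_k}+\frac{\sqrt{2N_k\ln(m^2/\delta)}}{W_k}+\frac{7\ln(m^2/\delta)}{W_k}$$

over all $k$ with $W_k>0$. We only use the inequalities

$$\frac{c\ln m}{W_k}\le U_k-\frac{N_k}{W_k}\le C\left(\sqrt{\frac{\ln m}{W_k}}+\frac{\ln m}{W_k}\right).\tag{2}$$

In [6], $w_0$ is added to every ensemble. This affects neither the direction of $\bar w_k$ nor Eq. (2).

Since $B_t^k$ is known before round $t+1$, Hoeffding's lemma gives $\mathbb E\exp(\lambda(N_k-S_k[R])-\lambda^2W_k/8)\le1$ for all real $\lambda$. Hence, for $n\ge1$ and $x>0$,

$$\Pr\big(W_k=n,\ |N_k-S_k[R]|\ge\sqrt{xn}\big)\le2e^{-2x}.\tag{3}$$

Take $x=2\ln m$ and a union bound over $k$ and $n$. With high probability, every non-empty ensemble satisfies

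$$\left|U_k-\frac{S_k[R]}{W_k}\right|\le C\left(\sqrt{\frac{\ln m}{W_k}}+\frac{\ln m}{W_k}\right).\tag{4}$$

Finally, noise keeps the weights from growing. Let $P$ be the transition operator of the Markov chain $(w_t)$, and let $\kappa=\min_{|\theta|=1}\mathbb E\max(0,-\langle\theta,Z\rangle)$. This is positive by compactness.

**Lemma 1.** *For $0<\beta\le\kappa/4$, the function $V_\beta(w)=e^{\beta|w|}$ satisfies $PV_\beta\le(1-\beta\kappa/4)V_\beta+C$. In particular, $V=V_{\kappa/8}$ satisfies $\sup_t\mathbb E\,V(w_t)^2<\infty$.*

## 3 Cutoff Averaging with the Zero-One Loss

Our first result requires no smoothness.

**Theorem 1.** *If the set $\mathcal O=\{w:R(w)=R^*\}$ is convex, then $R(\bar w_{\hat k})\to R^*$ in probability.*

The condition holds whenever the best direction is unique. It also holds under arbitrary label noise if the Bayes classifier is a halfspace through the origin and $\eta(x)=\Pr(y=1\mid x)$ differs from $\frac12$ almost surely. In that case $\mathcal O$ consists of the $w$ with $(2\eta(x)-1)\langle w,x\rangle>0$ almost surely.

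The proof needs a supply of good hypotheses, which we obtain by adapting the idea behind the pocket convergence theorem [9].

**Lemma 2.** *For $\zeta\in(0,R^*)$ and $\epsilon>0$ there exist $\tau,c>0$ with the following property. For large $m$, with probability at least $1-\epsilon$, at least $cm$ of the runs completed by round $m$ have their hypothesis in $\mathcal G=\{w:R(w)\le R^*+\zeta,\ |w|\ge\tau\}$.*

*Proof of Thm. 1.* Fix $0<\zeta<\min(R^*,1/6)$ and $\epsilon>0$. Define

$$\mathcal B=\{w:R(w)>R^*+3\zeta\},\qquad k_1=\left\lfloor\frac{\ln m}{-\ln(q-2\zeta)}\right\rfloor .$$

For large $m$, the following hold together with probability at least $1-3\epsilon$, with constants depending on $\zeta$ and $\epsilon$.

- (a) $S_k[1_{\mathcal G}]\ge cm(q-\zeta)^k$ for all $k\le k_1$.
- (b) $S_k[|w|1_{\mathcal B}]\le Cm(q-2\zeta)^k$ for all $k$.
- (c) $S_k[1_{\mathcal B}]=0$ for all $k\ge k_1$.

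For (a), consider the first $\lfloor cm\rfloor$ runs in $\mathcal G$, provided by Lemma 2. Each is longer than $k$ with conditional probability at least $(q-\zeta)^k$. Since $m(q-\zeta)^{k_1}$ grows as a positive power of $m$, Chernoff's bound and a union bound over $k$ apply. For (b), Eq. (1) and Lemma 1 show that $\sum_k(q-2\zeta)^{-k}S_k[|w|1_{\mathcal B}]$ has expectation $O(m)$, and we apply Markov's inequality. For (c), note that $\mathbb E\,S_{k_1}[1_{\mathcal B}]\le m(q-3\zeta)^{k_1}\to0$ and that the ensembles are nested.

By (a), (c) and Eq. (4), we have $U_{k_1}\le R^*+3\zeta+o(1)$. As $\zeta$ and $\epsilon$ are arbitrary,

$$U_{\hat k}\le R^*+o_P(1).\tag{5}$$

Next we show that, for each fixed $\zeta$,

$$\rho_m:=\frac{S_{\hat k}[|w|1_{\mathcal B}]}{S_{\hat k}[|w|1_{\mathcal B^c}]}\to0\quad\text{in probability}.$$

If $\hat k\ge k_1$, then $\rho_m=0$ by (c). If $K\le\hat k<k_1$ for a large enough constant $K$, then (a) and (b) give

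$$\rho_m\le \frac{C}{c\tau}\left(\frac{q-2\zeta}{q-\zeta}\right)^K\le\epsilon .$$

If $\hat k<K$, then both $W_{\hat k}$ and the denominator of $\rho_m$ are $\Omega(m)$ by (a). Eqs. (4) and (5) then give $3\zeta S_{\hat k}[1_{\mathcal B}]\le S_{\hat k}[R-R^*]=o_P(m)$. Since $\sum_{t<m}|w_t|^2=O_P(m)$, Cauchy-Schwarz shows that the numerator of $\rho_m$ is $o_P(m)$. This proves the claim.

The unit vectors of $\mathcal O$ have a compact convex hull that lies in $\mathcal O$, and so excludes the origin. Hence there are a unit vector $e$ and $c_*>0$ such that $\langle e,w\rangle\ge2c_*|w|$ on $\mathcal O$. Given $\alpha>0$, choose $\zeta$ so small that every $w\notin\mathcal B$ satisfies $\operatorname{dist}(w,\mathcal O)\le\alpha|w|$ and $\langle e,w\rangle\ge c_*|w|$. The distance to a convex cone is subadditive, positively homogeneous, and at most the norm. Therefore, when $\rho_m<c_*$,

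$$\frac{\operatorname{dist}(\bar w_{\hat k},\mathcal O)}{|\bar w_{\hat k}|}\le\frac{\alpha+\rho_m}{c_*-\rho_m}.$$

Since $\alpha$ is arbitrary and $R$ is uniformly continuous on the unit sphere, the theorem follows. $\square$

For rates, we need more structure. We call a problem *regular* if the following hold.

- **(R1)** $Z$ has a bounded density $f$, which is bounded below by a positive constant near the origin.
- **(R2)** The map $A\mapsto f(e^A\,\cdot)$, from antisymmetric matrices to bounded functions with the supremum norm, is real-analytic near $A=0$.
- **(R3)** On the unit sphere, $R$ has a unique minimizer $u$, and its Hessian at $u$ is positive definite.

For example, suppose that the density of $x$ on the closed unit ball is positive, and that both it and $\eta$ extend analytically to a neighborhood of the ball. Then (R1) and (R2) hold. Condition (R2) involves only rotations, so it permits arbitrary discontinuities in the radial direction. The Bayes classifier need not be linear.

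**Theorem 2.** *Consider a regular problem, and let $L=\ln m/\ln(1/q)$.*

1. *In probability, $\hat k/L\to1$, and $L^2\big(R(\bar w_{\hat k})-R^*\big)$ converges to a finite constant.*
2. *The longest survivor $w^{\rm ls}$ has excess risk of exact order $1/L$. That is, both $L\big(R(w^{\rm ls})-R^*\big)$ and its reciprocal are bounded in probability.*

The proof rests on three lemmas. The first describes the prior that the Perceptron supplies. We write $\pi[\varphi]$ for $\int\varphi\,d\pi$, and $d\theta$ for surface measure on the sphere.

**Lemma 3.** *Under (R1), the chain has a unique stationary law $\pi$, and $\pi[V^2]<\infty$. There is $\rho<1$ such that*

$$|P^t\varphi(w)-\pi[\varphi]|\le C\rho^tV(w)\quad\text{whenever }|\varphi|\le V.\tag{6}$$

*If the problem is regular, then $R$ is analytic near $u$. Moreover, there are integrable functions $h_0,h_1,h_2$ on the sphere, analytic and positive near $u$, such that $\pi\big[|w|^i\varphi(w/|w|)\big]=\int\varphi\,h_i\,d\theta$ for all bounded $\varphi$.*

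The second is Laplace's method, with a remainder that is explicit in the order of the expansion. Let $D=(d-1)/2$.

**Lemma 4.** *Consider a regular problem, and let $h$ be integrable on the sphere and analytic near $u$. There are coefficients with $|a_i|\le C^{i+1}i!$ such that, for all $k,n\ge1$,*

$$\left|k^Dq^{-k}\int h\,s^k\,d\theta-\sum_{i<n}\frac{a_i}{k^i}\right|\le\frac{C^{n+1}n!}{k^n}.$$

*Here $a_0=c_1h(u)$, where $c_1>0$ does not depend on $h$.*

Define the Gibbs law $\pi_k$ and the nominal ensemble weight $\mu_k$ by

$$\pi_k[\varphi]=\frac{\pi[\varphi s^k]}{\pi[s^k]},\qquad \mu_k=m\,\pi[s^k].$$

Let $w_\perp$ be the component of $w$ orthogonal to $u$. Apply Lemma 4 to $h_0$, $\theta h_1$, $h_2$ and $|\theta_\perp|^2h_2$, and use the identity $\pi_k[R]=1-\mu_{k+1}/\mu_k$. With $r=h_1(u)/h_0(u)>0$ and some vector $b$, we obtain

$$\begin{gathered}\mu_k\asymp mq^k(k+1)^{-D},\qquad \pi_k[|w|^2]=O(1),\qquad\pi_k[|w_\perp|^2]=O(1/k),\\ \pi_k[R]=R^*+\frac{qD}{k}+O(k^{-2}),\qquad \pi_k[w]=ru+\frac bk+O(k^{-2}).\end{gathered}\tag{7}$$

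We also have $c\mu_k\le\mu_{k+1}\le q\mu_k$. Eq. (7) explains why averaging helps: a typical ensemble member makes an angle of order $k^{-1/2}$ with $u$, whereas the mean makes an angle $O(1/k)$. The third lemma compares the actual ensemble with $\pi_k$.

**Lemma 5.** *For a regular problem, $k\le2L$ and $|\varphi(w)|\le1+|w|$,*

$$\mathbb E\,\big|S_k[\varphi]-\mu_k\pi_k[\varphi]\big|^2\le C\mu_k\left(\pi_k[|\varphi|^2]+\frac1{k+1}\right).$$

*Proof of Thm. 2.* We first exclude small cutoffs. Fix $\epsilon\in(0,1/4)$. For large $m$ and all $k\le(1-\epsilon)L$, we have $\mu_k\ge m^{\epsilon/2}$. Apply Lemma 5 and Chebyshev's inequality to $\varphi=1$ and $\varphi=R$. With high probability, both deviations are at most $\mu_k^{3/4}$ for all these $k$. By Eq. (4),

$$U_k=\pi_k[R]+o(1/L)\qquad\text{uniformly over }k\le(1-\epsilon)L .$$

We have $\pi_k[R]>R^*$ for every $k$, because the direction of $w$ has a density under $\pi$. Together with Eq. (7), this gives

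$$\min_{k\le(1-2\epsilon)L}L(U_k-R^*)\ge\frac{qD}{1-2\epsilon}-o(1),\qquad L\big(U_{\lfloor(1-\epsilon)L\rfloor}-R^*\big)=\frac{qD}{1-\epsilon}+o(1).$$

Thus, with high probability, $\hat k>(1-2\epsilon)L$ and $U_{\hat k}\le R^*+C/L$.

We next exclude cutoffs outside $\mathcal K=\{k:\mu_k\ge L^{3/2}\}$, which is an initial segment of $[0,L]$. Apply Lemma 5 to the last element of $\mathcal K$. Since $W_k$ is non-increasing in $k$, with high probability $W_k\le CL^{3/2}$ for all $k\notin\mathcal K$. By Eq. (1), with high probability $W_k=0$ for all $k>2L$. Now apply Eq. (3) with $x=2\ln L$ to the $O(L^{5/2})$ remaining pairs $(k,n)$. By Eq. (2), with high probability every $k\notin\mathcal K$ with $W_k>0$ satisfies

$$U_k-R^*\ge\frac{cL-\sqrt{2W_k\ln L}}{W_k}\ge c'L^{-1/2}.$$

This exceeds $C/L$, so $\hat k\in\mathcal K$. In particular, $\hat k/L\to1$ in probability.

Since $\mu_k$ decreases geometrically, $\sum_{k\in\mathcal K}1/\mu_k=O(L^{-3/2})$. Lemma 5 and Eq. (7) give

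$$\sum_{k\in\mathcal K,\ k\ge L/2}\mathbb E\left|\frac{S_k[w_\perp]}{\mu_k}-\pi_k[w_\perp]\right|^2=O(L^{-5/2}).$$

The corresponding sum for $\langle w,u\rangle$ is $O(L^{-3/2})$. Hence

$$\frac{S_{\hat k}[w_\perp]}{\mu_{\hat k}}=\frac{b_\perp}{L}+o_P(1/L),\qquad \frac{S_{\hat k}[\langle w,u\rangle]}{\mu_{\hat k}}=r+o_P(1).$$

Let $H$ be the Hessian in (R3). Taylor's theorem gives the first claim, in the form

$$L^2\big(R(\bar w_{\hat k})-R^*\big)\to\frac{\langle b_\perp,Hb_\perp\rangle}{2r^2}.\tag{8}$$

For the second claim, fix $M\ge1$ and let $k$ be the last cutoff with $\mu_k\ge M$. Then $\mu_k\le CM$ and $k/L\to1$. By Lemma 5, $\Pr(W_k=0)\le C/M$. If $W_k>0$, the ensemble contains $w^{\rm ls}$. Eqs. (1) and (6) therefore give, for any measurable set $E$,

$$\Pr(w^{\rm ls}\in E)\le\frac CM+\mathbb E\,S_k[1_E]\le\frac CM+CM\pi_k(E)+Cq^k .$$

For $E=\{R-R^*>x/k\}$, Eq. (7) and Markov's inequality give $\pi_k(E)\le C/x$. For $E=\{R-R^*<x/k\}$, the directions in $E$ lie in a cap of area $O((x/k)^D)$ around $u$, on which $h_0$ is bounded for large $m$. Thus $\pi_k(E)\le Cx^D$. Choose $M$ large, and then choose $x$ large in the first case and small in the second. $\square$

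## 4 Cutoff Extrapolation

By Eq. (8), the leading error of cutoff averaging is a deterministic bias. We cannot remove it by raising the cutoff, since the ensemble would become empty. Instead, we use cutoffs at which the ensemble is still large, fit a polynomial in $1/k$ to their averages, and evaluate it at zero.

Given an integer spacing $1\le\ell\le\sqrt{\ln m}$, let $n=\lfloor\ln m/\ell^2\rfloor$. For $j=0,\dots,n-1$, define

$$k_j=(n+j)\ell,\qquad\lambda_j=\prod_{0\le i<n,\ i\ne j}\frac{n+j}{j-i}.$$

*Cutoff extrapolation* outputs

$$\tilde w_\ell=\sum_{j=0}^{n-1}\lambda_j\,\bar w_{k_j},$$

where the average of an empty ensemble is taken to be zero. A run of length $T$ receives the weight $\sum_j\lambda_j(T-k_j)_+/W_{k_j}$. The weights still depend only on survival times, but they may now be negative.

**Theorem 3.** *For every regular problem there are constants $\ell_0$ and $C$ such that, for all large $m$, with probability at least $1-m^{-1/4}$,*

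$$R(\tilde w_\ell)-R^*\le C\,m^{-2/\ell^2}\qquad\text{for all integers }\ell_0\le\ell\le\sqrt{\ln m}.$$

*Proof.* All constants in this proof are independent of $n$ and $\ell$, and we take $\ell_0\ge30$. The numbers $\lambda_j=\prod_{i\ne j}k_j/(k_j-k_i)$ are the Lagrange coefficients for evaluation at $0$ from the nodes $1/k_j$. Hence, for every polynomial $p$ of degree less than $n$,

$$\sum_j\lambda_j\,p(1/k_j)=p(0),\qquad\sum_j|\lambda_j|\le\frac{(2n)^{n-1}2^{n-1}}{(n-1)!}\le(4e)^n.\tag{9}$$

We begin with the bias. Let $Q_0(x)$ and $Q_1(x)$ be the polynomials $\sum_{i<n}a_ix^i$ of Lemma 4 for $h_0$ and $\theta h_1$, respectively. On the complex disc $|x|\le c_2/n$, their $i$th terms have norm at most $C(Cc_2)^i$, because $i!\le n^i$. For a small enough constant $c_2$, it follows that $|Q_0|\ge c$ and $|Q_1|\le C$ on this disc. So $Q_1/Q_0$ is holomorphic and bounded there, and equals $ru$ at the origin.

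Let $p$ be its Taylor polynomial of degree $n-1$. For $k\ge n\ell$ and $\ell\ge2/c_2$, Cauchy's estimates give

$$\big|(Q_1/Q_0)(1/k)-p(1/k)\big|\le C(c_2\ell)^{-n}.$$

For the same $k$, the two remainders in Lemma 4 are at most $C(C/\ell)^n$. If $\ell_0$ is large, they are smaller than half of the lower bound on $|Q_0|$. Dividing the two expansions gives

$$\big|\pi_k[w]-p(1/k)\big|\le C(C/\ell)^n\qquad\text{for all }k\ge n\ell .$$

By Eq. (9), after increasing $\ell_0$ if necessary,

$$\Big|\sum_j\lambda_j\pi_{k_j}[w]-ru\Big|\le C\left(\frac{4eC}{\ell}\right)^n\le Ce^{-n}\le C'm^{-1/\ell^2}.\tag{10}$$

We turn to the sampling error. Every node is at most $2n\ell\le(\ln m)/15$. Since $q\ge\frac12$, Eq. (7) gives $\mu_k\ge m^{0.95}$ for all $k\le(\ln m)/15$ and large $m$. By Lemma 5 and Chebyshev's inequality, with probability at least $1-Cm^{-1/3}\ln m\ge1-m^{-1/4}$, all these $k$ satisfy

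$$|W_k-\mu_k|\le m^{2/3},\qquad\big|S_k[w]-\mu_k\pi_k[w]\big|\le m^{2/3}.$$

On this event, $|\bar w_k-\pi_k[w]|\le Cm^{2/3-0.95}$. Since $(4e)^n\le m^{3/900}$, Eq. (9) gives

$$\Big|\tilde w_\ell-\sum_j\lambda_j\pi_{k_j}[w]\Big|\le Cm^{-1/4}.$$

Combining this with Eq. (10), we get $|\tilde w_\ell-ru|\le Cm^{-1/\ell^2}$. Finally, $R$ is bounded, and it is smooth near its minimizer $ru$. Thus $R(w)-R^*\le C|w-ru|^2$ for all $w$. $\square$

The technique needs no knowledge of $R^*$ or $\pi$. Any fixed $\ell\ge\ell_0$ gives a polynomial rate. The untuned choice $\ell=\lceil\ln\ln m\rceil$ gives a rate faster than every power of $1/\log m$, on every regular problem. Alternatively, one can compare the at most $\sqrt{\ln m}$ candidates $\tilde w_\ell$ on $m$ held-out examples. By Hoeffding's inequality, this gives a polynomial rate without knowledge of $\ell_0$.

To compute $\tilde w_\ell$, group the runs by the value of $\min(T,2n\ell)$. For each group, store the number of runs and the sums of $T$, $w$ and $Tw$. These determine all the $\bar w_{k_j}$. The conversion stores $O(\log m)$ vectors, spends $O(d)$ time per round, and evaluates no hypothesis beyond the Perceptron's own predictions.

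## 5 An Example and Conclusions

It remains to show that neither the cutoff nor the extrapolation can be dropped. The construction is given in Appendix E.

**Theorem 4.** *There is a regular problem in the plane for which $R(\bar w_0)$ converges in probability to a number larger than $\frac12$, and for which the limit in Eq. (8) is positive.*

On this problem, four conversions of the same hypothesis sequence behave as follows, in probability.

| Conversion | Excess zero-one risk |
|---|---|
| Simple averaging | $\Theta(1)$ |
| Longest survivor | $\Theta(1/\log m)$ |
| Cutoff averaging | $\Theta(1/\log^2m)$ |
| Cutoff extrapolation | $O(m^{-c})$ |

Cutoff averaging was designed to match whichever of its two extremes suits the learner. For the classic Perceptron it can be better than both, and its intermediate averages contain enough information to reduce the sample size needed for a given accuracy from superpolynomial to polynomial.

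These results are asymptotic. The constants and the exponent $c$ depend on the distribution, and may be very poor in high dimension, so we do not claim an efficient agnostic learner for halfspaces. Nor do we claim to match the $m^{-2/3}$ excess risk of exact empirical risk minimization on smooth problems [12]. What the results establish is that one pass of the unmodified Perceptron, summarized by survival time, locates the best halfspace to polynomial accuracy.

# Cutoff Extrapolation: Technical Appendix

## A Proofs of Lemmas 1 and 2: Recurrence of the Perceptron

*Proof of Lemma 1.* Let $w'$ be the state that follows $w\ne0$, and let $\Delta=|w'|-|w|$. Then $|\Delta|\le1$, and

$$\Delta\le\frac{|w'|^2-|w|^2}{2|w|}\le-\max\big(0,-\langle w/|w|,Z\rangle\big)+\frac1{2|w|}.$$

For $|w|\ge1/\kappa$, this gives $\mathbb E\Delta\le-\kappa/2$. Hence $\mathbb Ee^{\beta\Delta}\le1-\beta\kappa/2+\beta^2\le1-\beta\kappa/4$. For $|w|<1/\kappa$, the function $PV_\beta$ is bounded. Iterating the inequality with $\beta=\kappa/4$ gives the moment bound. $\square$

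*Proof of Lemma 2.* Take an optimal unit vector $u$ and $\gamma>0$ with $\Pr(\langle u,Z\rangle\ge\gamma)\ge q-\zeta/2$. The law of $Z$ has no atoms, so for some $\tau>0$ every ball of radius $\tau$ has probability at most $\zeta/4$.

From any state, with probability at least $R^*-\zeta/4\ge\zeta/4$, the next round is a mistake that produces a hypothesis of norm at least $\tau$. Call such a round *useful* if, in addition, $\langle u,Z\rangle\ge\gamma$. If the current risk exceeds $R^*+\zeta$, the next round is useful with probability at least

$$(R^*+\zeta)-(R^*+\zeta/2)-\zeta/4=\zeta/4 .$$

Start from $|w|\le M$. Consider one mistake that produces a hypothesis of norm at least $\tau$, followed by useful rounds until the hypothesis is in $\mathcal G$. After $i$ useful rounds, the standard Perceptron inequalities give

$$i\gamma-(M+1)\le\langle u,w\rangle\le\sqrt{(M+1)^2+i}.$$

So $i<n$ for some $n=n(M,\gamma)$. Thus a new run in $\mathcal G$ starts within $n$ rounds with probability at least $(\zeta/4)^n$.

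By Lemma 1, we can choose $M$ so that $\sup_t\Pr(|w_t|>M)\le\epsilon/4$. Divide the rounds into $\lfloor m/n\rfloor$ blocks of length $n$. By Markov's inequality, with probability at least $1-\epsilon/2$, at least half of the blocks start with $|w|\le M$. By Azuma's inequality, with high probability, the number of blocks in which a run in $\mathcal G$ starts is within $m^{2/3}$ of the sum of the corresponding conditional probabilities. This sum is $\Omega(m)$, and at most one run is unfinished at round $m$. $\square$

## B Proof of Lemma 3: Analyticity of the Stationary Law

We use Harris' theorem in the following form [10]. Suppose that a Markov kernel $Q$ satisfies $QV\le\gamma V+K$, where $V\ge1$ and $\gamma<1$. Suppose also that $Q(w,\cdot)\ge c\nu$ on $\{V\le M\}$, for a probability measure $\nu$ and some $M>2K/(1-\gamma)$. Then $Q$ has a unique stationary law and satisfies Eq. (6).

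*Ergodicity.* By (R1), $f\ge c_0>0$ on a ball of some radius $4a$ around the origin. If $|w|>2a$, every example within $a/2$ of $-aw/|w|$ is a mistake, and reduces the norm by at least $a/2$. If $|w|\le2a$, the law of the next state dominates $c_0$ times Lebesgue measure on

$$\{v:|v|\le2a,\ \langle w,v\rangle\le|w|^2\}.$$

This set contains half of the shell $\Sigma=\{a\le|v|\le2a\}$. If $w\in\Sigma$, it also contains the whole ball $\{|v|\le a\}$.

From any bounded set, the chain can therefore descend to radius $2a$, move within $\Sigma$ for as long as needed, and jump into the ball of radius $a$. So for each $M$ there is $n$ such that $P^n(w,\cdot)\ge c\nu$ on $\{V\le M\}$, where $\nu$ is uniform on that ball.

Iterating the inequality of Lemma 1 does not change the ratio $K/(1-\gamma)$, so Harris' theorem applies to $P^n$. By uniqueness, its stationary law $\pi$ is also stationary for $P$. Since $PV\le CV$, Eq. (6) holds for all $t$. Lemma 1 and truncation give $\pi[V^2]<\infty$. The shell is reachable from every state, so $\pi(\Sigma)>0$.

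*The density.* The chain stays at $v$ with probability $1-R(v)$. The stationarity equation therefore shows that $\pi$ has the density

$$p_\pi(v)=\frac1{R(v)}\int f(v-w)\,1\{\langle w,v-w\rangle\le0\}\,\pi(dw).$$

Define $h_i(\theta)=\int_0^\infty t^{d-1+i}p_\pi(t\theta)\,dt$. Polar coordinates give the identity in the lemma, and $h_i$ is integrable because $\pi$ has all moments. Since $p_\pi\ge c_0\pi(\Sigma)$ on the ball of radius $a$, each $h_i$ is positive.

*Dependence on the data density.* We use the perturbation identity of [15]. Let $\mathcal V$ be the Banach space of measurable functions with norm $\sup|\varphi|/V$. For a bounded measurable $F$ that vanishes outside the unit ball, define

$$P_F\varphi(w)=\int\varphi\big(w+z\,1\{\langle w,z\rangle\le0\}\big)F(z)\,dz .$$

This operator on $\mathcal V$ is linear in $F$ and has norm at most $2\|F\|_1$. Let $\Pi\varphi$ be the constant function $\pi[\varphi]$. By Eq. (6), $\Gamma=\sum_{t\ge0}(P^t-\Pi)$ is a bounded operator, and $(I-P)\Gamma=I-\Pi$.

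Suppose that $F$ is a density that satisfies (R1), with $\|F-f\|_1\le\kappa/2$. Its own value of $\kappa$ is at least $\kappa/2$, so its stationary law $\pi_F$ integrates $V$. Then $\pi_F(P_F-P)\Gamma=\pi_F(I-P)\Gamma=\pi_F-\pi$. For small $\|F-f\|_1$, this gives

$$\pi_F=\pi\big(I-(P_F-P)\Gamma\big)^{-1}.\tag{11}$$

We use Eq. (11) to define $\pi_F$ for all $F$ near $f$. By the Neumann series, it is an analytic map into the dual of $\mathcal V$. Now define

$$\Phi_{i,F}(w)=\int_0^\infty t^{d-1+i}F(tu-w)\,1\{\langle w,tu-w\rangle\le0\}\,dt,\qquad \Psi_i(F)=\frac{\pi_F[\Phi_{i,F}]}{\int_{\langle u,z\rangle\le0}F(z)\,dz}.$$

Since $|\Phi_{i,F}(w)|\le\|F\|_\infty(1+|w|)^{d+i}$, the map $F\mapsto\Phi_{i,F}$ is bounded and linear into $\mathcal V$. Hence $\Psi_i$ is analytic on a neighborhood of $f$ in the supremum norm. By the formula for $p_\pi$, we have $\Psi_i(f)=h_i(u)$.

*Rotations.* The function $f_A=f(e^A\,\cdot)$ is the density of $e^{-A}Z$. The Perceptron commutes with rotations, so the stationary law for $f_A$ is the image of $\pi$ under $e^{-A}$. For small $A$, it follows that

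$$h_i(e^Au)=\Psi_i(f_A),\qquad R(e^Au)=\int_{\langle u,z\rangle\le0}f_A(z)\,dz.\tag{12}$$

By (R2), both are analytic in $A$. The map $A\mapsto e^Au$ is an analytic submersion at $0$, so $h_i$ and $R$ are analytic near $u$. $\square$

## C Proof of Lemma 4: Laplace's Method to All Orders

By (R3) and the analytic Morse lemma, there are analytic coordinates $y\in\mathbb R^{d-1}$ around $u$ in which $s=qe^{-|y|^2}$. Let $G(y)$ be the product of $h$ and the Jacobian. Expand $G=\sum_jG_j$ into homogeneous polynomials, which satisfy $|G_j(y)|\le C_0^{j+1}|y|^j$. Choose $y_0\le1/(2C_0)$ so that this expansion is valid for $|y|\le y_0$, and set $G=0$ outside that ball. Then

$$\Big|G(y)-\sum_{j<2n}G_j(y)\Big|\le C^{n+1}|y|^{2n}\qquad\text{for all }y\in\mathbb R^{d-1}.$$

Inside the ball, this follows by summing a geometric series. Outside, it follows from $|y|^j\le|y|^{2n}y_0^{j-2n}$.

Integrate against $k^De^{-k|y|^2}$. The odd terms vanish, and

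$$k^D\int|y|^{2i}e^{-k|y|^2}dy=c\,k^{-i}\int_0^\infty t^{D+i-1}e^{-t}dt\le C^{i+1}i!\,k^{-i}.$$

This gives the coefficients $a_i=\int G_{2i}(y)e^{-|y|^2}dy$, their bounds, and the bound on the remainder. On the rest of the sphere $s\le qe^{-2c}$, so its contribution is at most $Ck^De^{-2ck}\le C'e^{-ck}\le C'n!/(ck)^n$. $\square$

## D Proof of Lemma 5: Sampling Error of an Ensemble

Run the Perceptron on the infinite sequence of examples. Let run $j$ have hypothesis $v_j$ and length $T_j$, and let $J$ be the number of runs that start before time $m$. Given the past at the start of run $j$, the length $T_j$ is geometric with success probability $R(v_j)\ge R^*$. Define

$$\xi_j(T)=\varphi(v_j)\big((T-k)_+-T\,s(v_j)^k\big),\qquad\psi=\varphi s^k .$$

Let $T_j'$ be the length of run $j$ within the times $0,\dots,m-1$. Then

$$S_k[\varphi]-\mu_k\pi_k[\varphi]=\sum_{j\le J}\xi_j(T_j)+\big(\xi_J(T'_J)-\xi_J(T_J)\big)+\sum_{t<m}\big(\psi(w_t)-\pi[\psi]\big).$$

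We bound the mean square of each of the three terms.

By memorylessness, $\mathbb E[(T_j-k)_+^i\mid\text{past}]=s(v_j)^k\,\mathbb E[T_j^i\mid\text{past}]$ for $i=1,2$. The event $j\le J$ is determined when run $j$ starts. The first term is therefore a sum of martingale differences, with conditional second moments at most $C|\varphi(v_j)|^2s(v_j)^k$. By Eq. (6), its mean square is at most

$$C\sum_{t<m}\mathbb E\big[|\varphi(w_t)|^2s(w_t)^k\big]\le C\mu_k\pi_k[|\varphi|^2]+Cq^k .$$

The second term has norm at most $|\varphi(v_J)|\big((T_J-k)_++T_Jq^k\big)$. If the last run starts at time $t$, then $T_J\ge m-t$. Sum over $t$, use Lemma 1, and dominate the length of a run by a geometric variable $T$ with success probability $R^*$. The mean square is at most

$$C\,\mathbb E\Big[T\big((T-k)_++Tq^k\big)^2\Big]\le C(k+1)q^k .$$

For the third term, note that $|\psi|\le Cq^kV$. By Eq. (6), the expected inner product of summands $t$ and $t+i$ is at most $Cq^{2k}\rho^i\,\mathbb EV(w_t)^2$ in absolute value. The mean square is therefore at most $Cmq^{2k}$.

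For $k\le2L$, Eq. (7) shows that both $(k+1)q^k$ and $mq^{2k}$ are $O(\mu_k/(k+1))$. $\square$

## E Proof of Thm. 4: Separating the Conversions

The risk depends only on the directions of the examples, while the updates also depend on their lengths. We use rare long examples to pull the simple average the wrong way.

*Step 1: a misleading stationary mean.* Let the angle $\phi$ of $Z$ have density $g(\phi)=(2+\cos\phi)/(4\pi)$. A hypothesis at angle $\theta$ then has risk $\frac12-\frac{\cos\theta}{2\pi}$, so $u=(1,0)$. If $\cos\phi\le-\frac12$, declare the example *long* with probability $\frac12$, and draw its length uniformly from $[\frac12,1]$. All other examples are *short*, with length density $2t/\sigma^2$ on $[0,\sigma]$, where $\sigma$ is small. This distribution satisfies (R1). Let $\beta$ be the probability of a long example. In this step, $\beta$, $c$ and $C$ do not depend on $\sigma$.

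Let $w$ have the stationary law. Put $x=-\langle w,u\rangle$ and $y=(-x)_+$, and let $\Lambda$ be the probability that the next round is a mistake on a long example. Such a mistake increases $x$ by an amount in $[\frac14,1]$. If $x\le0$, then by reflection symmetry at least half of the long examples are mistakes. Hence $\Pr(x\le0)\le2\Lambda/\beta$.

A short example changes $x$ by at most $\sigma$. If $x>0$, so that $\cos\theta<0$, short examples decrease $x$ in expectation by at least

$$\frac{2\sigma}3\int_{\theta+\pi/2}^{\theta+3\pi/2}g(\phi)\cos\phi\,d\phi=\frac{2\sigma}3\cdot\frac{\pi/2-4\cos\theta}{4\pi}\ge\frac\sigma{12}.$$

Here we used that excluding the long examples removes only negative contributions to the integral. By stationarity, the expected change in $x$ is zero, so $0\le\Lambda-\sigma/12+2\sigma\Pr(x\le0)$. Therefore $\Lambda\ge c\sigma$.

The expected change in $y^2$ is also zero. Short examples increase $y^2$ by at most $2\sigma y+\sigma^2$, and long mistakes decrease it by at least $y\min(y,\frac14)$. Hence

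$$\tfrac\beta2\,\mathbb E\big[y\min(y,\tfrac14)\big]\le2\sigma\,\mathbb Ey+\sigma^2 .$$

For $0<t\le\frac14$ we have $y\min(y,\frac14)\ge ty-t^2$. Taking $t=8\sigma/\beta$ gives $\mathbb Ey\le C\sigma$. Substituting this back gives $\Pr(y>\frac18)\le C\sigma^2$.

Finally, short examples decrease $x_+^2$ by at most $2\sigma x_+$. Long mistakes never decrease it, and they increase it by at least $\frac1{64}$ when $y\le\frac18$. So $2\sigma\,\mathbb Ex_+\ge(\Lambda-C\sigma^2)/64$. It follows that $\mathbb Ex=\mathbb Ex_+-\mathbb Ey\ge c-C\sigma$. Fix $\sigma$ so that this is positive. The stationary mean then has a negative inner product with $u$.

*Step 2: regularity.* Convolve the density in the angle with a Fejér kernel of high order. The result is a trigonometric polynomial in the angle, with bounded coefficients that depend on the radius. It satisfies (R2), and it remains bounded below on the disc of radius $\sigma$. Its risk is $\frac12-a\cos\theta$ for some $a>0$, so (R3) holds. Fejér means converge in $L^1$. By Eq. (11), for a high enough order, the stationary mean still has a negative inner product with $u$. Its risk therefore exceeds $\frac12$. Call this density $f$.

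*Step 3: a non-zero bias.* For a large odd integer $N$, let $\varepsilon_N(\theta)=N^{-5/2}\sin^3(N\theta)$, and define

$$f_N(z)=f(z)+\sigma^{-2}\,\varepsilon_N'(\phi+\pi/2)\,1\{|z|\le\sigma\},$$

where $\phi$ is the angle of $z$. For large $N$, this is a density that satisfies (R1) and (R2). Since $\varepsilon_N(\theta+\pi)=-\varepsilon_N(\theta)$, integration over a half-plane shows that its risk is

$$R_N(\theta)=\tfrac12-a\cos\theta+\varepsilon_N(\theta).$$

As $|\varepsilon_N(\theta)|\le N^{-1/2}\theta^2$, condition (R3) holds for large $N$, with the same $u$ and $q$. We have $R_N''(0)=a$ and $R_N'''(0)=6\sqrt N$.

Both $f_N-f$ and its first angular derivative tend to zero uniformly. By Eq. (11), the risk of the stationary mean stays above $\frac12$ for large $N$. By Lemma 5, $\bar w_0$ converges to this mean in probability, which proves the first claim.

For the second claim, apply Eq. (12) to the rotations of $f_N$, using the single analytic map $\Psi_1$ constructed at $f$. By the chain rule, the values $h_1(0)$ and $h_1'(0)$ for $f_N$ converge to those for $f$. In particular, $h_1'(0)/h_1(0)$ stays bounded as $N$ grows.

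Let $\chi=\ln\big(q/(1-R_N)\big)$, so that $\chi''(0)=a/q$ and $\chi'''(0)=6\sqrt N/q$. The ratio of the two coordinates of $\pi_k[w]$ is $\int h_1e^{-k\chi}\sin\theta\,d\theta\big/\int h_1e^{-k\chi}\cos\theta\,d\theta$. Expanding at $\theta=0$ and using the second and fourth Gaussian moments, its coefficient of $1/k$ is

$$\frac{b_\perp}{r}=\frac{h_1'(0)}{h_1(0)\chi''(0)}-\frac{\chi'''(0)}{2\chi''(0)^2}=O(1)-\frac{3q\sqrt N}{a^2}.$$

This is non-zero for large $N$, so the limit in Eq. (8) is positive. $\square$
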